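# The Littlest Bootstrap: Black-Box Fits on $d+1$ Points Suffice for Convex M-Estimation on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bag of Little Bootstraps (BLB) assesses an estimator by running it, unmodified, on small weighted subsets of $n$ data points. Its higher-order guarantees call for asymptotic expansions and subsets of size $\Omega(\sqrt n)$. We determine how small the subsets can be for estimators that minimize a convex Lipschitz loss, smooth or not, over a compact convex subset of $\mathbb R^d$. The answer is $d+1$. With adaptively chosen weights, $O(nd\log(1/\epsilon))$ fits on $d+1$ points minimize the objective of the full dataset, or of any bootstrap resample, to normalized accuracy $\epsilon$. The procedure sees only the fitted parameters. When the resampled objectives are strongly convex, it reproduces each bootstrap replicate to any desired precision.

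With subsets of size $d$, no procedure can assess all such estimators consistently. For $d\ge2$, $n\ge 2d+2$ and $\epsilon\to0$, our number of fits is optimal among deterministic procedures up to a factor $O(\log d)$. Procedures that draw their weights in advance, as BLB does, need in the worst case at least $\frac13(n/(214b))^{d/2}$ fits of size $b$ to estimate a confidence radius to within 20%.

## 1. Introduction

An estimate is of limited use without a measure of its uncertainty. The bootstrap (Efron, 1979) supplies one while asking very little of its user: a routine that computes the estimate can simply be run again on resampled data. The difficulty is that every resample is nearly as large as the original dataset.

Kleiner et al. (2012; 2014) observed that most fitting routines accept weights, and that their cost depends on the number of distinct points supplied. Their Bag of Little Bootstraps therefore runs the routine on weighted subsets of size $b\ll n$. This raises a basic question. *How small can $b$ be if we want everything that the bootstrap provides, and the routine remains a black box?*

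Existing answers are approximate. A fit on a random subset solves a different problem from a fit on the full data, and averaging over subsets does not remove the resulting bias. The analysis of BLB controls this bias by assuming asymptotic expansions and taking $b=\Omega(\sqrt n)$, and its authors recommend $b=n^{0.7}$. Distributed optimization removes the bias, but it needs gradients or a modified objective, and so gives up the black box.

We show that for convex M-estimators the subset size need not depend on $n$ at all. We introduce the Bag of Balanced Fits (BBF), which chooses each weighted subset in light of the estimates returned so far. For convex Lipschitz losses on a compact convex subset of $\mathbb R^d$, we prove the following.

- **Subsets of size $d+1$ suffice.** For every dataset and every resample, $O(nd\log(1/\epsilon))$ fits of this size minimize the resampled objective to normalized accuracy $\epsilon$ (Theorem 1). This covers least squares, logistic and quantile regression, the lasso and linear support vector machines, each with a bounded parameter set. If the resampled objectives are strongly convex, the bootstrap replicates themselves are recovered (Corollary 1).
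- **Subsets of size $d$ do not.** Even with unlimited fits, there are well-conditioned losses for which a confidence radius cannot be estimated to within 20% (Theorem 4).
- **Adaptivity is essential for efficiency.** With weights drawn in advance, the same task can require $\frac13(n/(214b))^{d/2}$ fits (Theorem 5). The hard loss here depends on $n$.
- **The number of fits is nearly optimal.** For $b=d+1$, $d\ge2$ and $n\ge2d+2$, deterministic procedures need $\Omega(nd\log(1/\epsilon)/\log d)$ fits as $\epsilon\to0$ (Theorem 6).

The gain over BLB is in subset size, generality and fidelity to the bootstrap. It is not in total work, since BBF processes all of the data for each replicate. Our results are theoretical, and we report no experiments.

Section 2 fixes the setting, Section 3 reviews prior work, and Section 4 describes BBF. Section 5 proves its correctness. Section 6 gives a variant with almost linear running time and a simple parallel variant. Section 7 proves the lower bounds.

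## 2. Setting and Notation

We observe $X_1,\dots,X_n$ and write $f_i(t)=\ell(X_i,t)$ for the loss of parameter $t$ on point $i$, including any penalty. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, and let
$$F_w=\sum_{i=1}^n w_if_i\qquad(w\in\Delta_n).$$
Unmarked norms are Euclidean. We assume throughout:

**(A)** The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, and lies in the ball of radius $R$ about the origin. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\Theta$ have norm at most $L$.

A *fit* takes $w\in\Delta_n$ and returns a minimizer $\theta(w)$ of $F_w$ over $\Theta$, with ties broken arbitrarily. Its *size* is the number of nonzero entries of $w$. We also call $w$ a *bag*. A fit is *$\eta$-accurate* if it returns any $t\in\Theta$ with $F_w(t)\le\min_\Theta F_w+\eta$. Fits are exact unless we say otherwise.

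Our procedures know $d$ and $R$ and observe the outputs of fits. They do not know $\ell$ or $L$, and they never see a loss value or a gradient.

The full-data estimate is $\hat\theta_n=\theta(\mathbf 1/n)$. A bootstrap replicate is $\theta(p)$, where $np\sim\text{Multinomial}(n,\mathbf 1/n)$. Both are instances of one task: given a target $p\in\Delta_n$, minimize $F_p$ using fits of size at most $b$. Points with $p_i=0$ can be discarded, so we take all $p_i>0$. We write $t^*$ for a minimizer of $F_p$ over $\Theta$.

## 3. Related Work

Subsampling and the $m$ out of $n$ bootstrap (Politis et al., 1999; Bickel et al., 1997), BLB, and the subsampled double bootstrap (Sengupta et al., 2016) all use random small subsets, and their guarantees are asymptotic. Another line of work reduces the number of resamples (Lam, 2022; He et al., 2026). It is complementary to ours, because BBF can evaluate whichever reweightings such a method requests.

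Averaging fits over a random partition matches the full-data estimator to first order for smooth losses and sufficiently large parts (Zhang et al., 2013). Multi-round methods go further by exchanging gradients or adding terms to the local objectives (Boyd et al., 2011; Shamir et al., 2014; Jordan et al., 2019). Neither operation is available here. We cannot even choose the parameter value at which the next piece of information is obtained. Nevertheless, our count of $O(nd\log(1/\epsilon))$ fits has the same order as the number of single-point subgradients used by a classical cutting-plane method.

For strictly convex losses, some weighting of $d+1$ points has the same minimizer as the full data (Hanneke et al., 2025). This consequence of Carathéodory's theorem is the closest earlier result. It constructs the subset from knowledge of the losses, whereas our problem is to reach the minimizer from the outputs of small fits alone. Clarkson (1995) reduces linear programs to small subproblems, and Dasgupta et al. (2019) teach black-box classifiers with small sets. Both rely on checking each candidate solution against the remaining data, which our model does not allow.

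Our proofs use several known tools. Running a cutting-plane method to extract a mixture of its queries is the "ellipsoid against hope" idea of Papadimitriou & Roughgarden (2008); see also Nemirovski et al. (2010) and Anagnostides et al. (2025). The analysis of our parallel variant follows the arguments for approachability (Blackwell, 1956) and the perceptron (Novikoff, 1962). Its updates resemble herding (Welling, 2009), and its bags are balanced samples in the sense of Deville & Tillé (2004). The new ingredient is an optimality certificate that involves only weights and fitted parameters, and that bags of size $d+1$ can always attain.

## 4. Bag of Balanced Fits (BBF)

Suppose that bags $w^1,\dots,w^N$ have produced fits $t_1,\dots,t_N$, and that we average the fits with weights $\lambda\in\Delta_N$ to obtain $\bar t=\sum_k\lambda_kt_k$. Call the collection *balanced* if, for every $i$,
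$$\sum_k\lambda_kw_i^k=p_i\qquad\text{and}\qquad\sum_k\lambda_kw_i^kt_k=p_i\bar t. \tag{1}$$
The first condition gives each point its correct total weight. The second says that the average fit over the bags containing a point is the same for all points.

A balanced collection solves the full problem exactly. By Jensen's inequality and the optimality of each $t_k$,
$$F_p(\bar t)\le\sum_k\lambda_kF_{w^k}(t_k)\le\sum_k\lambda_kF_{w^k}(t^*)=F_p(t^*).$$
Moreover, (1) can be checked without knowing the loss. To measure departures from it, set
$$z_k=(1,t_k/R)\in\mathbb R^{d+1},\qquad U_k=(w^k-p)z_k^\top\in\mathbb R^{n\times(d+1)}.$$
Let $\|U\|_{2,1}$ be the sum of the Euclidean norms of the rows of $U$. The *imbalance* is
$$D(\lambda)=\Big\|\sum_k\lambda_kU_k\Big\|_{2,1},$$
and it vanishes exactly when (1) holds.

The obstacle to making $D$ small is that a bag must be chosen before its fit is seen. The next lemma shows that we can still force $U_k$ into any prescribed halfspace through the origin. Inner products of matrices are entrywise.

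**Lemma 1.** *For every $A\in\mathbb R^{n\times(d+1)}$ there is a bag $w(A)$ of size at most $d+1$ such that*
$$\langle A,(w(A)-p)z^\top\rangle\ge0\quad\text{for all }z\in\{1\}\times\mathbb R^d.$$
*It can be computed in $O(nd^3)$ arithmetic operations.*

*Proof.* Write row $i$ of $A$ as $(c_i,g_i)\in\mathbb R\times\mathbb R^d$. It suffices to arrange that $\sum_i(w_i-p_i)g_i=0$ and $\sum_i(w_i-p_i)c_i\ge0$.

Start from $w=p$. If $w$ has at least $d+2$ nonzero entries, there is a nonzero vector $v$, supported on $d+2$ of them, with $\sum_iv_i=0$ and $\sum_iv_ig_i=0$. Choose its sign so that $\sum_iv_ic_i\ge0$. Since $v$ has a negative entry, we can move $w$ along $v$ until an entry reaches zero. This preserves both requirements and shrinks the support, so at most $n$ steps are needed. ∎

BBF chooses the successive matrices $A$ by the center-of-gravity method.

---

**Algorithm 1** Bag of Balanced Fits (BBF)

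**Input:** target weights $p$; radius $R$; number of fits $N$
**Output:** an approximate minimizer of $F_p$

1. Let $K_0$ be the set of $n\times(d+1)$ matrices whose rows have norm at most 1.
2. For $k=1,\dots,N$:
   - Let $A_k$ be the centroid of $K_{k-1}$, and let $w^k=w(A_k)$.
   - Fit $t_k=\theta(w^k)$, and form $U_k$.
   - Let $K_k=\{A\in K_{k-1}:\langle A-A_k,U_k\rangle\le0\}$.
3. Choose $\lambda\in\Delta_N$ minimizing $D(\lambda)$, and return $\bar t=\sum_k\lambda_kt_k$.

---

When fits of a larger size $b$ are affordable, we first split the data into
$$n_b=\Big\lceil \frac n{\lfloor b/(d+1)\rfloor}\Big\rceil$$
groups of at most $\lfloor b/(d+1)\rfloor$ points. A group $S$ is treated as a single point, with weight $p(S)=\sum_{i\in S}p_i$ and loss $\sum_{i\in S}p_if_i/p(S)$. These losses satisfy (A), and a fit on $d+1$ groups is a fit of size at most $b$. Note that $n_{d+1}=n$.

## 5. Statistical Correctness

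Our main result is deterministic and holds at every sample size.

**Theorem 1.** *Assume (A). Let $p\in\Delta_n$, $d+1\le b\le n$ and $\epsilon\in(0,1]$. After*
$$N=\big\lceil 2.2\,n_b(d+1)\ln(16/\epsilon)\big\rceil=O\Big(\frac{nd^2}{b}\log\frac2\epsilon\Big)$$
*fits of size at most $b$, each of them $\eta$-accurate, BBF returns $\bar t\in\Theta$ with*
$$F_p(\bar t)\le\min_\Theta F_p+\eta+\epsilon LR.$$

The errors of the individual fits do not accumulate, and no smoothness or condition number is involved. The proof has two parts: small imbalance implies near-optimality, and BBF attains small imbalance.

**Lemma 2.** *For any $\eta$-accurate fits and any $\lambda\in\Delta_N$,*
$$F_p(\bar t)-F_p(t^*)\le\eta+4LR\,D(\lambda).$$

*Proof.* Choose $h_i\in\partial f_i(\bar t)$, and define the affine functions
$$a_i(t)=f_i(\bar t)-f_i(t^*)+\langle h_i,t-\bar t\rangle.$$
Convexity gives $a_i(t)\le f_i(t)-f_i(t^*)$. Hence, for each $k$,
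$$\sum_iw_i^ka_i(t_k)\le F_{w^k}(t_k)-F_{w^k}(t^*)\le\eta.$$
Because the $a_i$ are affine, we also have
$$\sum_k\lambda_k\sum_ip_ia_i(t_k)=\sum_ip_ia_i(\bar t)=F_p(\bar t)-F_p(t^*).$$
Now $a_i(t_k)=\langle\alpha_i,z_k\rangle$, where $\alpha_i=(a_i(0),Rh_i)$. Since $|a_i(0)|\le3LR$, we have $\|\alpha_i\|\le4LR$. Subtracting the $\lambda$-average of the first inequality from the identity gives
$$F_p(\bar t)-F_p(t^*)-\eta\le-\sum_i\Big\langle\alpha_i,\sum_k\lambda_k(w_i^k-p_i)z_k\Big\rangle\le4LR\,D(\lambda).\qquad∎$$

*Proof of Theorem 1.* By grouping, we may assume $b=d+1$. Put $m=n(d+1)$, $\delta=\epsilon/4$ and $\kappa=\delta/4$. By Lemma 2, it suffices to show that $\min_\lambda D(\lambda)\le\delta$.

Suppose otherwise. Then every $U_k$ is nonzero. The set $K_0$ is the unit ball of the norm dual to $\|\cdot\|_{2,1}$, so the minimax theorem gives $A^*\in K_0$ with
$$\langle A^*,U_k\rangle<-\delta\qquad\text{for all }k.$$
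Also $\|U_k\|_{2,1}=\|w^k-p\|_1\|z_k\|\le2\sqrt2$. Thus every $A$ in the set $B=(1-\kappa)A^*+\kappa K_0\subset K_0$ satisfies
$$\langle A,U_k\rangle\le-(1-\kappa)\delta+2\sqrt2\,\kappa<0\le\langle A_k,U_k\rangle, \tag{2}$$
where the last inequality is Lemma 1. It follows that $B\subset K_N$, and so $\operatorname{vol}K_N\ge\kappa^m\operatorname{vol}K_0$.

On the other hand, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Therefore $\kappa^m\le(1-1/e)^N$. This gives $N\le2.19\,m\ln(16/\epsilon)$, contradicting the choice of $N$. ∎

Running BBF once for each resample recovers the bootstrap.

**Corollary 1.** *Assume (A). Let $p^{(1)},\dots,p^{(r)}$ be bootstrap weight vectors whose objectives $F_{p^{(j)}}$ are $\mu$-strongly convex on $\Theta$. Given $\gamma>0$, run BBF on each with $\epsilon=\min\{1,\mu\gamma^2/(2LR)\}$. Then each output is within $\gamma$ of the replicate $\theta(p^{(j)})$. Every coordinatewise empirical quantile and standard deviation of the outputs is within $\gamma$ of its bootstrap counterpart.*

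*Proof.* Strong convexity and Theorem 1 give $\frac\mu2\|\bar t-t^*\|^2\le\epsilon LR$. Order statistics, and the standard deviation of an empirical distribution, change by at most $\gamma$ when each value moves by at most $\gamma$. ∎

If $LR/\mu$ is polynomially bounded in $n$, then $O(nd\log n)$ fits of size $d+1$ per replicate give $\gamma=n^{-C}$ for any fixed $C$. The resulting interval endpoints therefore have every polynomial order of correctness that the bootstrap's endpoints have. Only the resampled objective needs to be strongly convex. The small problems may be degenerate.

When each individual loss is strongly convex, one of the small fits is itself close to the replicate. To see this, choose $h_i\in\partial f_i(t^*)$ such that $\bar h=\sum_ip_ih_i$ satisfies $\langle\bar h,t-t^*\rangle\ge0$ on $\Theta$. This is possible because $t^*$ is optimal. Set $g_i^*=h_i-\bar h$, so that
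$$\sum_ip_ig_i^*=0,\qquad\sum_ip_i\|g_i^*\|^2\le L^2,\qquad\|g_i^*\|\le2L.$$
Suppose that each $f_i$ is $\mu$-strongly convex on $\Theta$, and let $t=\theta(w)$. Then
$$\sum_iw_i\langle g_i^*,t-t^*\rangle+\tfrac\mu2\|t-t^*\|^2\le F_w(t)-F_w(t^*)\le-\tfrac\mu2\|t-t^*\|^2.$$
Thus, for every bag $w$,
$$\sum_iw_i\langle g_i^*,\theta(w)-t^*\rangle\le-\mu\|\theta(w)-t^*\|^2. \tag{3}$$

**Corollary 2.** *In Theorem 1, take $b=d+1$ and exact fits, and suppose that every $f_i$ is $\mu$-strongly convex on $\Theta$. The fit $t_k$ nearest to $\bar t$ satisfies $\|t_k-\theta(p)\|^2\le2\epsilon LR/\mu$.*

*Proof.* Let $V=\sum_k\lambda_k\|t_k-t^*\|^2$. We can write $\langle g_i^*,t_k-t^*\rangle=\langle\beta_i,z_k\rangle$ with $\|\beta_i\|\le2\sqrt2LR$ and $\sum_ip_i\beta_i=0$. Averaging (3) gives $\mu V\le2\sqrt2LR\,D(\lambda)\le\epsilon LR$. Since $V=\sum_k\lambda_k\|t_k-\bar t\|^2+\|\bar t-t^*\|^2$, the nearest fit has $\|t_k-t^*\|^2\le2V$. ∎

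Two further consequences follow from the proof of Theorem 1.

*Integer weights suffice.* A bag of size $b$ can be rounded to counts summing to $M$ with $\ell_1$ error at most $b/M$. This adds at most $2LRb/M$ to $\eta$.

*Kernel methods need only an approximate dimension.* Let $\Theta$ be a closed, bounded, convex subset of a Hilbert space, with continuous convex losses and the same bounds $L$ and $R$. Suppose that every fit lies within distance $\rho$ of a known $d$-dimensional subspace. Form $z_k$ from the projection of $t_k$ onto that subspace, and return the average of the unprojected fits. Projection changes each $a_i(t_k)$ in Lemma 2 by at most $L\rho$, so Theorem 1 holds with an additional error of $2L\rho$.

## 6. Scalability

Algorithm 1 is economical in fits, but it computes centroids in high dimension and it is sequential. We address these two costs separately. For the first, we use the fact that Theorem 1 tolerates inexact fits, which allows BBF to be applied recursively.

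**Theorem 2.** *Assume (A), with $n\ge2$ and $\epsilon\le1/2$. There are absolute constants $c$ and $C$ such that, with $\Lambda=Cd^2\log(nd/\epsilon)$, the following holds for every integer $1\le J\le n$. A point $\bar t\in\Theta$ with $F_p(\bar t)\le\min_\Theta F_p+\epsilon LR$ can be computed using at most $n(2\Lambda)^J$ fits of size at most $d+1$ and $O(n^{1+c/J}(2\Lambda)^{J+c})$ real arithmetic operations. If $d\log(1/\epsilon)=n^{o(1)}$, both counts are $n^{1+o(1)}$ for a suitable $J$.*

*Proof.* We use the cutting-plane method of Vaidya (1996). In dimension $m$, it issues $O(m\log(m/\kappa))$ queries $A_k$ and performs $(m\log(1/\kappa))^{O(1)}$ operations. If each query is answered by a nonzero $U_k$, then at termination the set
$$\{A\in[-1,1]^m:\langle A-A_k,U_k\rangle\le0\text{ for all }k\}$$
contains no ball of radius $\kappa$.

Substitute these queries for the centroids in Algorithm 1, stopping early if some $U_k=0$. For a target accuracy $\epsilon'$, take $\delta=\epsilon'/8$ and $\kappa=\delta/4$. The set $B$ in (2) would contain a ball of radius $\kappa$, so again $\min_\lambda D(\lambda)\le\delta$. The ellipsoid method then finds $\lambda$ with $D(\lambda)\le2\delta$ in polynomial time. By Lemma 2, this version of BBF has error at most $\eta+\epsilon'LR$. On $n'$ points it uses $O(n'd\log(n'd/\epsilon'))$ fits and a number of operations polynomial in that count.

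Now let $k_0=\lceil n^{1/J}\rceil$, and place the data at the leaves of a tree of depth $J$ in which each node has at most $k_0$ children. Treat each node as a group, as in Section 4. A *level-$j$ solver* takes weights on at most $d+1$ nodes of height $j$ and minimizes their weighted loss to within $j\epsilon LR/J$.

The black box is a level-0 solver. To build a level-$j$ solver, replace the given nodes by their children, of which there are at most $(d+1)k_0$. Then run the version of BBF above with $\epsilon'=\epsilon/J$, using the level-$(j-1)$ solver for its fits. The level-$J$ solver applied to the root returns the required point.

Each invocation makes at most $k_0\Lambda$ calls and performs $O((k_0\Lambda)^c)$ operations. Since $k_0\le2n^{1/J}$, the stated counts follow. For the last claim, take $J=\lceil\sqrt{\log n/\log(2\Lambda)}\,\rceil$. ∎

For parallel architectures there is a much simpler variant. Each point keeps a score, which records how far the fits containing it have deviated from the average fit. In the next round, bags are formed so that the scores cancel within each bag.

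---

**Algorithm 2** Parallel BBF

**Input:** target weights $p$; number of rounds $T$
**Output:** an approximate minimizer of $F_p$

1. Set $s_i=0\in\mathbb R^d$ for every $i$.
2. For $j=1,\dots,T$:
   - Write $p=\sum_k\lambda_kw^k$ as a mixture of at most $n$ bags of size at most $d+1$, each with $\sum_iw_i^ks_i=0$.
   - In parallel, fit $t_k=\theta(w^k)$.
   - Let $\bar t_j=\sum_k\lambda_kt_k$ and $\tau_i=\sum_k\lambda_kw_i^kt_k/p_i$.
   - Update $s_i\leftarrow s_i+\tau_i-\bar t_j$.
3. Return $\hat t=T^{-1}\sum_j\bar t_j$.

---

The required mixture always exists. Since $\sum_ip_i\tau_i=\bar t_j$, the update preserves $\sum_ip_is_i=0$. Lemma 1 with rows $(0,s_i)$ gives a suitable bag inside the support of $p$. Subtract the largest multiple of this bag that leaves the weights nonnegative, and repeat on the normalized remainder. Each step removes at least one point from the support.

Write $\langle u,v\rangle_p=\sum_ip_i\langle u_i,v_i\rangle$, and let $\|\cdot\|_p$ be the associated norm.

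**Theorem 3.** *Assume (A) and exact fits. With $s$ denoting the final scores, Algorithm 2 satisfies*
$$F_p(\hat t)-\min_\Theta F_p\le\frac{L\|s\|_p}{T}\le\frac{LR}{\sqrt T}.$$
*If every $f_i$ is $\mu$-strongly convex on $\Theta$, then $\|s\|_p\le L/\mu$ and*
$$\|\hat t-\theta(p)\|^2\le\frac{L^2}{\mu^2T}.$$

These bounds involve neither $n$ nor $d$. The algorithm has no step size and does not use $L$, $R$ or $\mu$.

*Proof.* Let $e^j=(\tau_i-\bar t_j)_{i\le n}$ be the increment in round $j$. It is orthogonal to the current scores, because
$$\langle s,e^j\rangle_p=\sum_k\lambda_k\Big\langle\sum_iw_i^ks_i,\;t_k-\bar t_j\Big\rangle=0.$$
Hence the final scores satisfy $\|s\|_p^2=\sum_j\|e^j\|_p^2$. Each $\|e^j\|_p^2$ is the variance of the $\tau_i$ under $p$, which is at most $R^2$. So $\|s\|_p\le R\sqrt T$.

In every round, Jensen's inequality gives
$$\sum_ip_if_i(\tau_i)\le\sum_k\lambda_kF_{w^k}(t_k)\le F_p(t^*).$$
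The average of $\tau_i$ over the rounds is $\hat t+s_i/T\in\Theta$. A second use of Jensen's inequality gives $\sum_ip_if_i(\hat t+s_i/T)\le F_p(t^*)$. The first claim follows from the Lipschitz bound and the Cauchy–Schwarz inequality.

For the second claim, let $V_j=\sum_k\lambda_k\|t_k-t^*\|^2$ in round $j$. Then
$$\|e^j\|_p^2\le\sum_ip_i\|\tau_i-t^*\|^2\le V_j.$$
By (3) and $\sum_ip_ig_i^*=0$, we also have $\langle g^*,e^j\rangle_p\le-\mu V_j$. Summing over rounds,
$$\mu\sum_jV_j\le\|g^*\|_p\|s\|_p\le L\Big(\sum_jV_j\Big)^{1/2}.$$
Thus $\|s\|_p^2\le\sum_jV_j\le L^2/\mu^2$. Finally, $\|\hat t-t^*\|^2\le T^{-1}\sum_jV_j$ by convexity. ∎

## 7. Hyperparameter Selection

Kleiner et al. (2012) left the efficient selection of $b$ to future work. For BBF under (A), this choice has no statistical consequences: every $b\ge d+1$ gives the same guarantee, and the observable imbalance certifies when to stop. We now show that $b$ cannot be lowered, that non-adaptive weights can be very costly, and that the number of fits is nearly optimal.

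The first two results concern i.i.d. data from a distribution $P$. The quantity to be estimated is a confidence radius $\xi$, namely the 0.9 quantile of the distance from $\hat\theta_n$ to the population minimizer. An estimate $\hat\xi$ *succeeds* if $|\hat\xi-\xi|<0.2\,\xi$. Here a procedure may be randomized, may inspect the data, and may even know $P$. It learns about the loss only through fits.

Both results use the same pair of losses. For $\rho>0$, let
$$\ell_0(x,t)=\tfrac12\|t-x\|^2,\qquad\ell_1(x,t)=\ell_0(x,t)+\tfrac12\int_0^{\|t\|}\min\{u,(\rho-u)_+\}\,du.$$
The gradient of the added term is $\frac12$-Lipschitz. So both losses are $\frac12$-strongly convex, with $\frac32$-Lipschitz gradients. Let $\Theta$ be a ball about the origin that contains the support of $P$, and put $\bar x_w=\sum_iw_iX_i$.

Under $\ell_0$, the fit is $\bar x_w$. Under $\ell_1$, the fit points in the direction of $\bar x_w$, and its norm $u$ solves $u+\frac12\min\{u,(\rho-u)_+\}=\|\bar x_w\|$. This norm is a continuous increasing function of $\|\bar x_w\|$, and
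$$\theta(w)=\tfrac23\bar x_w\ \text{ if }\|\bar x_w\|\le\tfrac34\rho,\qquad\theta(w)=\bar x_w\ \text{ if }\|\bar x_w\|\ge\rho. \tag{4}$$
If $P$ has mean zero, both population minimizers are zero. Let $\xi_0$ and $\xi_1$ be the two confidence radii. Whenever $0<\xi_0\le\frac34\rho$, (4) gives $\xi_1=\frac23\xi_0$. In that case no single value $\hat\xi$ succeeds for both losses.

**Theorem 4.** *For every $d\ge1$, there are a distribution $P$ and a fixed pair of losses $\ell_0,\ell_1$ as above with the following property. For all large $n$, any procedure that uses only fits of size at most $d$, however many, succeeds with probability at most $1/2$ for one of the two losses.*

*Proof.* Let $P$ be uniform on the $d+1$ vertices of a regular simplex with center zero and inradius 1, and take $\rho=1$. A weighted mean of at most $d$ data points lies on the boundary of the simplex, so its norm is at least 1. By (4), every permitted fit is the same under the two losses, and hence so is the law of the output. By the central limit theorem, $0<\xi_0\le3/4$ for large $n$. ∎

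For both losses, the estimator is a fixed multiple of the sample mean near the origin, so the bootstrap is consistent. Allowing one more point per fit thus changes the problem from impossible to solvable at any precision.

Call a procedure *non-adaptive* if it draws all of its bags in advance, independently of the data. This includes BLB and the subsampled double bootstrap with fixed hyperparameters, followed by any processing of their fits, such as extrapolation across subset sizes.

**Theorem 5.** *Let $P$ be uniform on $[-1,1]^d$, and take $\rho^2=25d/n$. Suppose that a non-adaptive procedure uses $N$ fits, all of size at most $b$, and succeeds with probability at least $2/3$ for each of $\ell_0$ and $\ell_1$. Then*
$$N\ge\frac13\Big(\frac n{214\,b}\Big)^{d/2}.$$

*Proof.* The sample mean $\bar X$ has a density, and $E\|\bar X\|^2=\rho^2/75$. Markov's inequality gives $0<\xi_0\le\sqrt{2/15}\,\rho<\frac38\rho$.

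Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). For a fixed bag $w$ of size at most $b$, the coordinates of $\bar x_w$ are therefore independent, with densities at most $1/(\sqrt2\|w\|)\le\sqrt{b/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Hence
$$\Pr(\|\bar x_w\|<\rho)\le(25\pi e\,b/n)^{d/2}\le(214\,b/n)^{d/2}.$$

Run the procedure under both losses with the same data and the same randomness. By (4) and a union bound, the two outputs differ with probability at most $N(214\,b/n)^{d/2}$. With probability at least $1/3$ both runs succeed, and then their outputs must differ. ∎

The bootstrap handles this pair as well. Fix $d$ and let $n\to\infty$. Under $\ell_0$, the bootstrap radius $\hat\xi_0$ satisfies $\hat\xi_0/\xi_0\to1$ in probability. So, with probability at least $0.9-o(1)$, both $\|\bar X\|$ and $\hat\xi_0$ are at most $\frac38\rho$.

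On that event, consider a resample with mean $\bar X^*$. Its replicate under $\ell_1$ is at distance at least $\frac23\|\bar X^*-\bar X\|$ from $\hat\theta_n$, because the gradient is $\frac32$-Lipschitz. By (4), equality holds when $\|\bar X^*-\bar X\|\le\frac38\rho$. The bootstrap radius under $\ell_1$ is therefore $\frac23\hat\xi_0$.

By Corollary 1, BBF with a large fixed number of replicates succeeds with probability at least $2/3$ for both losses, using $O((n/b)\log n)$ fits when $b\ge d+1$. Non-adaptive procedures need order $(n/b)^{d/2}$.

Our last result concerns the optimization task of Theorem 1, for procedures whose only information about the $f_i$ comes from fits.

**Theorem 6.** *Fix $d\ge2$ and $d+1\le b<n$, and let $p=\mathbf 1/n$. There is a polytope $\Theta$ in the unit ball with the following property. Suppose that, for each $\epsilon$, a deterministic procedure uses at most $N(\epsilon)$ exact fits of size at most $b$, and returns an $\epsilon$-minimizer of $F_p$ in $\Theta$ for all linear losses with $L=1$ and all tie-breaking rules. Then*
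$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\ge\frac{(d-1)(n-b)}{(b-d+1)\ln(2d)}.$$

For $b=d+1$ and $n\ge2d+2$, this matches Theorem 1 up to a factor $O(\log d)$.

*Proof.* Let $q=d-1$, and let $\Theta$ be the convex hull of $\pm e_1,\dots,\pm e_q$ and $e_d$, where the $e_j$ are the coordinate vectors. An instance is a pair $(G,u)$, where $G\in\mathbb R^{n\times q}$ has rows $g_i$ with $\|g_i\|\le\frac12$, and $u\in[-\frac12,\frac12]^n$. Its losses are $f_i(t)=\langle(g_i,u_i),t\rangle$.

A fit returns the first optimal vertex in a fixed order that lists $e_d$ last. On $(G,0)$ there are then at most $2q$ possible answers. The instances $(G,u)$ and $(G,0)$ give the same answer to a bag $w$ whenever
$$\langle u,w\rangle\ge-\|G^\top w\|_\infty. \tag{5}$$
We take $G$ in the space $\mathcal G=\{G:G^\top p=0\}$, which has dimension $(n-1)q$. Put $\nu=\lceil(n-q)/(b-q)\rceil\ge2$. Call a vector *sparse* if it has at most $b$ nonzero entries.

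*Step 1: for almost every $G\in\mathcal G$, any family of sparse vectors in $\ker G^\top$ whose span contains $p$ has rank at least $\nu$.*

If this fails for $G$, then $p=v^1+\dots+v^j$ for some linearly independent sparse vectors in $\ker G^\top$, with $j\le\nu-1$. Their supports cover $\{1,\dots,n\}$. For each of the finitely many choices of supports, such tuples lie in an affine space of dimension at most $jb-n$. Each tuple confines $G$ to a subspace of dimension $(n-j)q$. The exceptional matrices therefore form a semialgebraic set of dimension at most
$$jb-n+(n-j)q=(n-1)q+j(b-q)-(n-q)<(n-1)q.$$
This set has measure zero in $\mathcal G$.

Fix a compact set $\mathcal K\subset\mathcal G$ of positive measure, consisting of non-exceptional matrices with rows of norm at most $\frac12$. There is a constant $c\in(0,1)$ with the following property. Suppose that $G\in\mathcal K$, that the sparse bags $w^1,\dots,w^n$ satisfy $\|G^\top w^k\|_\infty\le c$, and that their convex hull is within distance $c$ of $p$. Then the $\nu$th largest singular value of the matrix $[w^1,\dots,w^n]$ is at least $c$. Indeed, the sparse bags form a compact set, so a sequence of counterexamples with $c\to0$ would have a limit point contradicting Step 1.

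*Step 2: the procedure must query such a family of bags.*

Let $\delta=7\epsilon/c$, with $\epsilon$ small enough that $\delta\le\min\{c,\frac12\}$. Run the procedure on $(G,0)$ for some $G\in\mathcal K$, and let $h$ be the last coordinate of its output. By (5), it gives the same output on $(G,\mathbf 1/2)$, where $F_p(t)=t_d/2$. Hence $h\le2\epsilon\le\frac12$.

Let $W$ be the set of queried bags with $\|G^\top w\|_\infty\le\delta$. Suppose that $W$ is empty, or that its convex hull is farther than $c$ from $p$. Then there is a vector $y$ with $\|y\|\le1$ and $\langle y,w-p\rangle\ge c$ for all $w\in W$. Set
$$u=\tfrac\delta3\big(y-(\langle y,p\rangle+c)\mathbf 1\big).$$
Then $\|u\|_\infty\le\delta$, and $\langle u,w\rangle\ge0$ on $W$. So (5) holds for every queried bag, and the output on $(G,u)$ is unchanged. But now $F_p(t)=-c\delta t_d/3$, and the error of that output is $(1-h)c\delta/3\ge7\epsilon/6$. This is a contradiction.

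By Carathéodory's theorem, some $n$ bags from $W$, with repetition allowed, have a convex hull within distance $c$ of $p$. They form a matrix $M$ whose $\nu$th singular value is at least $c$. Every entry of $M^\top G$ is at most $\delta$ in absolute value.

*Step 3: counting.*

There are at most $(2q)^N$ sequences of answers, and each one determines the queries. So at most $(2q)^NN^n$ matrices $M$ arise as $G$ ranges over $\mathcal K$.

Fix one such $M$. Let $E$ be the span of its top $\nu$ left singular vectors, and let $E'=E\cap p^\perp$, so that $\dim E'\ge\nu-1$. Each column of a corresponding $G$ lies in a fixed bounded subset of $p^\perp$, and its projection onto $E'$ has norm at most $\sqrt n\,\delta/c$. These matrices $G$ thus occupy measure $O(\epsilon^{(\nu-1)q})$, with a constant that does not depend on $M$ or $\epsilon$.

Since these sets cover $\mathcal K$,
$$N\ln(2q)+n\ln N\ge(\nu-1)q\ln(1/\epsilon)-O(1).$$
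In particular $N\to\infty$, so $n\ln N=o(N)$. The theorem follows because $\nu-1\ge(n-b)/(b-d+1)$. ∎

## 8. Conclusion

For convex Lipschitz losses on a compact convex subset of $\mathbb R^d$, black-box fits on $d+1$ weighted points can minimize any bootstrap objective to any accuracy. Fits on $d$ points cannot, in general, even determine the scale of the sampling error. Two questions remain open: whether a logarithmic dependence on accuracy can be combined with a number of parallel rounds polynomial in $d$ and $\log n$, and how much work can be shared between replicates.
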